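# Limits of Learning Subword-Closed k-Piecewise Testable Languages from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Ruiz and García for $k$-piecewise testable ($k$-PWT) languages needs an example of every equivalence class of the target. If the target is closed under subwords, one may try to save examples by accepting every word whose subwords of length at most $K$ all occur in one example. We show that $K=k$ is enough when $k\le 2$, but that in general $K$ must be much larger. Over $\sigma$ symbols, the least value that works for all such targets is $\Theta(k^\sigma)$ for fixed $\sigma$, and $\Theta(\sigma^{\lfloor (k-1)/2\rfloor})$ for fixed $k$. We also show that, when $k$ is part of the input, membership in the smallest subword-closed $k$-PWT language containing a sample is NP-hard, even for a sample of one binary word.

## 1 Introduction.

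A learner that receives only positive data is never told that its hypothesis is too large [3], [1]. It is therefore important to know how far a sample can be generalized without leaving the target language.

A language is $k$-piecewise testable if membership depends only on the subwords of length at most $k$ [10]. The learning algorithm of [9] generalizes each example inside its own equivalence class, so it has to see every class of the target. The convergence argument of [9] uses an order on the classes: $x\le_k y$ when all the short subwords of $x$ occur in $y$. It is observed there that every subword of $y$ is below $y$ in this order, and that the converse fails. However, the two words in the counterexample are equivalent. This leaves the possibility that the order is just the subword relation combined with the equivalence. In that case, for targets closed under subwords, an example would certify all the classes below it, and only the maximal classes would have to be seen.

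Languages closed under subwords are also called strictly piecewise [8]. They can be learned from positive data when a bound on the length of the forbidden subwords is known [4]. The languages obtained by generalizing along $\le_K$ are the finite unions of languages defined by forbidden subwords of length at most $K$. Their complements are the positive Boolean combinations studied in [6]. So the question can also be put in logical terms: if a subword-closed language is defined by testing the presence and the absence of subwords of length at most $k$, how long must the tests be when only absence may be required?

The closest earlier work we know is [5], which bounds the growth of $k$ under closure operations. Its small-subword theorem implies that, over $\sigma$ symbols, tests shorter than $(k/\sigma+2)^\sigma$ are enough. Its lower bounds concern definitions in which both kinds of test are allowed. We know of no earlier lower bound on the cost of giving up one kind.

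In this work we determine the order of magnitude of that cost. There is no cost for $k\le2$, while for $k=3$ no length is enough for all alphabets. For a fixed alphabet we construct languages that need length $\Omega(k^\sigma)$, which matches the bound from [5]. For fixed $k$ we prove matching upper and lower bounds of order $\sigma^{\lfloor (k-1)/2\rfloor}$. Finally we consider the largest generalization that is safe for all subword-closed $k$-PWT targets. We prove that deciding membership in it is NP-hard over two symbols when $k$ is part of the input. In contrast, equivalence of two words over a fixed alphabet can be tested in linear time, independently of $k$ [2].

## 2 Definitions and notation.

Throughout, $\Sigma$ is an alphabet of $\sigma\ge1$ symbols, $\lambda$ is the empty word, and $k\ge 1$. We put
$$h=\lfloor (k-1)/2\rfloor,\qquad\text{so that}\quad 2h+1\le k\le 2h+2 .$$

We write $x\mid y$, and call $x$ a *subword* of $y$, if $x$ results from deleting symbols of $y$. An *embedding* of $x$ in $y$ is an increasing sequence of positions of $y$ that spells $x$. The *leftmost* embedding always takes the next occurrence of the required symbol. The *rightmost* embedding is built in the same way from the end. These are the rankers of [11], [2].

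We write $x\le_k y$ if every subword of $x$ of length at most $k$ is a subword of $y$. We write $x\equiv_k y$ if $x\le_k y$ and $y\le_k x$. The relation $\equiv_k$ is a congruence of finite index, and a language is *$k$-PWT* if it is a union of its classes. We use the following result.

**Simon's lemma** ([10, Lemma 6]; see also [5, Lemma 2.1]). *If $w\equiv_k w'$, there is a word $v\equiv_k w$ such that $w\mid v$ and $w'\mid v$.*

An algorithm *identifies $L$ in the limit* if, on every enumeration of $L$, its outputs are eventually constant and represent $L$.

## 3 Closed k-Piecewise Testable Languages.

A language $L$ is *closed* if $y\in L$ and $x\mid y$ imply $x\in L$. It is *$K$-monotone* if $y\in L$ and $x\le_K y$ imply $x\in L$. We define
$$\mu(k,\sigma)=\min\{K:\ \text{every closed $k$-PWT language over $\sigma$ symbols is $K$-monotone}\}.$$

**Properties:**

1. A $K$-monotone language is closed, $K$-PWT and $(K+1)$-monotone.
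2. A language is $K$-monotone if and only if it can be defined by conjunctions and disjunctions of conditions "$u$ is not a subword", with $|u|\le K$. Indeed, $\{x:x\le_K y\}$ is defined by forbidding the words of length at most $K$ that are absent from $y$.
3. If a closed $k$-PWT language contains $y$ but not $x$, and $x\le_{d-1}y$, then $\mu(k,\sigma)\ge d$. The language $\{a^i:i<k\}$ thus gives $\mu(k,\sigma)\ge k$.
4. The function $\mu$ is nondecreasing in both arguments, since a closed $k$-PWT language remains so when $k$ or the alphabet is enlarged.
5. $\mu(k,\sigma)<(k/\sigma+2)^\sigma$. By [5, Theorem 3.7 and (3.12)], every $x$ has a subword $x'\equiv_k x$ shorter than this bound. If $x\le_K y$ with $K\ge|x'|$, then $x'\mid y$. So a closed $k$-PWT language containing $y$ contains $x'$, and therefore $x$.

## 4 Smallest closed k-PWT language that contains a positive sample. Learning Algorithm.

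To a sample $S$ we associate three languages:

- $L_k(S)=\{x:\exists y\in S,\ x\equiv_k y\}$, the language considered in [9];
- $C_k(S)$, the smallest closed $k$-PWT language containing $S$;
- $M_K(S)=\{x:\exists y\in S,\ x\le_K y\}$, the smallest $K$-monotone language containing $S$.

**Properties:**

1. $L_k(S)\subseteq C_k(S)\subseteq M_k(S)$.
2. $C_k(S)$ is the largest language contained in every closed $k$-PWT target consistent with $S$.
3. A word belongs to $C_k(S)$ if and only if it can be obtained from a word of $S$ by a finite sequence of *deletions* of one symbol and *replacements* of the whole word by a $\equiv_k$-equivalent one.

The algorithm that generalizes along the order is shown in Figure 1.

```
Input:  K, sample S
Output: T ⊆ S, representing the language M_K(T) = M_K(S)
Method:
  T = ∅
  For each x in S do
     If there is no y in T with x ≤_K y
        then T = {y in T : not y ≤_K x} ∪ {x}
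```

**Fig. 1.** Algorithm $K$-ORD.

Each comparison takes time polynomial in $K$ and the lengths of the words, because the subwords of $y$ of length at most $K$ are accepted by a DFA with at most $K|y|+2$ states [2].

The set $T$ changes only when $M_K(T)$ grows, and this happens finitely often. On a presentation of $L$ the algorithm therefore converges to $M_K(L)$. Hence *it identifies all closed $k$-PWT languages over $\Sigma$ if and only if $K\ge\mu(k,\sigma)$*. It then needs only one example of each $\le_K$-maximal class of the target. For instance, one suitable word is enough for $\Sigma^*$.

The threshold does not depend on this particular algorithm. If $K<\mu(k,\sigma)$, there are a closed $k$-PWT language $L$ and words $x\le_K y$ with $y\in L$ and $x\notin L$. Every $K$-monotone hypothesis is wrong on one of them. So no learner with such hypotheses can identify $L$, even with negative data, or reach error below $1/2$ under the uniform distribution on $\{x,y\}$.

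### 4.1 Example of run

Let $k=3$, $K=4$ and $S=\{abacbc\}$. The subwords of length four of $aabcc$ are $abcc$, $aacc$ and $aabc$. All three occur in the example, so the hypothesis of $4$-ORD accepts $aabcc$.

Now let $L$ consist of the subwords of $abacbc$ together with the words that miss one of $a,b,c$. This language is closed, and the proof of Lemma 4 below, with $z=abc$, shows that it is $3$-PWT. It contains $S$ but not $aabcc$. On this target the algorithm has already made an error that no later example will correct.

## 5 Convergence and time complexity

### 5.1 Convergence of the algorithm

**Theorem 1.** *For all $k,\sigma\ge1$,*
$$\mu(k,\sigma)\le 4\binom{\sigma+h}{h}-2 .$$
*Moreover, $\mu(1,\sigma)=1$ and $\mu(2,\sigma)=2$.*

We cut a word into segments in which only subwords of length at most two matter. The first lemma deals with one segment.

**Lemma 1.** *If $t\le_2 s$, there is $s'\equiv_2 s$ with $t\mid s'$.*

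*Proof:* Let $f(a)$ and $l(a)$ be the first and last positions of a symbol $a$ in $s$. Then $ab\mid s$ if and only if $f(a)<l(b)$. So inserting symbols between their own first and last occurrences does not change the class of $s$.

Let $t=a_1\cdots a_n$, $p_0=0$ and $p_i=\max_{j\le i}f(a_j)$. We place $a_1,\dots,a_n$ in turn. If $p_i>p_{i-1}$, then $p_i=f(a_i)$ and we use that position. Otherwise $p_i=f(a_j)$ for some $j<i$, and $a_ja_i\mid s$ gives $f(a_i)\le p_i<l(a_i)$. In this case we insert a new $a_i$ just before position $p_i+1$ of $s$, after the symbols already inserted there. This embeds $t$ in a word equivalent to $s$. ∎

Call a position of $y$ *left marked* if it is used by the leftmost embedding of some word of length at most $h$. Define *right marked* positions symmetrically. The next count follows the same binomial recursion as the bound on the depth of automata in [7].

**Lemma 2.** *A word over $\sigma$ symbols has at most $\binom{\sigma+h}{h}-1$ left marked positions.*

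*Proof:* We use induction on $\sigma+h$. The claim is clear if $h=0$ or the word is empty. Otherwise write the word as $y_1cy_2$, where the displayed $c$ is the last position at which a symbol appears for the first time.

The word $y_1$ has at most $\sigma-1$ different symbols, so it holds at most $\binom{\sigma-1+h}{h}-1$ left marked positions. No leftmost embedding starts in $y_2$. Hence the part in $y_2$ of a leftmost embedding of length at most $h$ is a leftmost embedding in $y_2$ of length at most $h-1$. So $y_2$ holds at most $\binom{\sigma+h-1}{h-1}-1$ left marked positions. Adding one for $c$ gives the bound. ∎

Write $y=s_0c_1s_1\cdots c_rs_r$, where $c_1,\dots,c_r$ are the symbols at the positions that are left or right marked. Then $r\le2\binom{\sigma+h}{h}-2$.

**Lemma 3.** *If $s_i'\equiv_2s_i$ for all $i$, then $y'=s_0'c_1s_1'\cdots c_rs_r'$ satisfies $y'\equiv_k y$.*

*Proof:* The words $s_i$ and $s_i'$ contain the same symbols. In a leftmost embedding of length at most $h$ in $y$, each step ends at some $c_i$, so the segments it crosses do not contain the required symbol. The same step is therefore taken in $y'$. If the required symbol does not occur in the rest of $y$, it does not occur in the rest of $y'$ either. By induction, $y$ and $y'$ have the same subwords of length at most $h$, and their leftmost embeddings use the same $c_i$. The same holds for rightmost embeddings.

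Let $u$ be a subword of one of the two words, with $|u|\le k\le2h+2$. Write $u=u_1vu_2$ with $|u_1|,|u_2|\le h$ and $|v|\le2$. Then $v$ is a subword of the factor between the leftmost embedding of $u_1$ and the rightmost embedding of $u_2$. The corresponding factor of the other word is $\equiv_2$-equivalent to it, since $\equiv_2$ is a congruence. So $u$ is also a subword of the other word. ∎

*Proof of Theorem 1:* Let $L$ be closed and $k$-PWT, let $y\in L$ be factorized as above, and let $x\le_{2r+2}y$. It is enough to show that $x\in L$.

Read from $x$ successive factors $t_0,\gamma_1,t_1,\dots,\gamma_r,t_r$ as follows. The factor $t_i$ is the longest prefix of the unread part such that $t_i\le_2s_i$. The factor $\gamma_i$ is $c_i$ if the unread part begins with $c_i$, and $\lambda$ otherwise. If this exhausts $x$, Lemmas 1 and 3 give a word $y'\equiv_k y$ with $x\mid y'$, and so $x\in L$.

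Suppose that it does not. Then each $t_i$ is followed by a position $e_i$ of $x$. By maximality, $t_i$ extended by $e_i$ has a subword $v_i$ of length at most two that ends at $e_i$ and is not a subword of $s_i$. Select the positions of $v_0,\dots,v_r$ in $x$. They spell a word of length at most $2r+2$, which has an embedding in $y$.

We claim that this embedding sends all selected positions after the prefix $t_0\gamma_1\cdots t_{i-1}\gamma_i$ into the suffix $s_ic_{i+1}\cdots s_r$. For $i=0$ this is trivial. If it holds for $i$, then $e_i$ is sent beyond $s_i$, because $v_i\nmid s_i$. For $i<r$, the selected positions after $e_i$ are then sent beyond $c_{i+1}$. If $\gamma_{i+1}=\lambda$, so is $e_i$, since its symbol is not $c_{i+1}$. This proves the claim for $i+1$. Finally $e_r$ is sent beyond $s_r$, which is impossible. The bound follows.

For $k=2$ the bound is $2$. For $k=1$, $x\le_1y$ implies $x\mid xy\equiv_1y$. Since $\mu(k,\sigma)\ge k$, both equalities follow. ∎

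### 5.2 A lower bound for fixed k

**Theorem 2.** *For all $\sigma$, $\mu(3,\sigma)\ge\sigma+2$. For $k\ge3$ and $\sigma\ge h+4$,*
$$\mu(k,\sigma)>\left(1+\left\lfloor\frac{\sigma-4}{h}\right\rfloor\right)^{h}.$$
*Consequently, for every fixed $k$, $\mu(k,\sigma)=\Theta(\sigma^{\lfloor (k-1)/2\rfloor})$.*

We interleave a word with a shifted copy of itself. This is a folklore way of obtaining all the proper subwords of a word without obtaining the word. The difficulty is to prevent deletions and replacements from producing the missing word. For this we need a long word in which every position can be located by a short test.

Let $z=z_1\cdots z_n$, with $z_p\in\Sigma$. A *left route* to position $p$ is a sequence $p_1<\dots<p_t=p$ such that:

- $p_1$ is the first occurrence of its symbol;
- for $i<t$, we have $p_{i+1}\ge p_i+2$, and the symbol $z_{p_{i+1}}$ occurs at no position in $[p_i-1,\ p_{i+1}-1]$.

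*Right routes* are defined symmetrically. The word $z$ is *$h$-addressable* if every position has a left route and a right route of at most $h$ positions. In such a word, consecutive symbols are different.

**Lemma 4.** *If there is an $h$-addressable word of length $n\ge1$ over $\sigma$ symbols, then $\mu(2h+1,\sigma)\ge n+2$.*

*Proof:* For every position $p$ of $z$, place two *copies* $p^-$ and $p^+$ of the symbol $z_p$ on the real line, at $p-3/4$ and $p+3/4$. Their order is
$$1^-,\,2^-,\,1^+,\,3^-,\,2^+,\,\dots,\,n^-,\,(n-1)^+,\,n^+ .$$
Let $y$ be the word they spell, and let $x=z_1\,z\,z_n$. Note that
$$\text{if } q\ge p+2,\text{ both copies of $p$ precede both copies of $q$.}\tag{1}$$

The leftmost embedding of $z_1z$ in $y$ is $1^-,1^+,2^+,\dots,n^+$. It ends at the last position, so $x\nmid y$. Every word obtained from $x$ by one deletion can be obtained by deleting some $z_p$ from the middle factor $z$. It then has the embedding
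$$1^-,\quad 1^+,\dots,(p-1)^+,\quad (p+1)^-,\dots,n^-,\quad n^+ .$$
Thus $x\le_{n+1}y$. It remains to find a closed $(2h+1)$-PWT language that contains $y$ and not $x$.

Fix a left and a right route for each $p$. Let $\alpha_pz_p$ and $z_p\beta_p$ be the words they spell from left to right, so that $|\alpha_p|,|\beta_p|\le h-1$. Put
$$L=\{w:w\mid y\}\ \cup\ \{w:\ \alpha_pz_p\beta_p\nmid w\text{ for some }p\}.$$
This language is closed and contains $y$. It does not contain $x$, since every $\alpha_pz_p\beta_p$ is a subword of $z$.

A *selection* is a set of copies that includes at least one copy of every position. We identify it with the word it spells. In a selection, let $F(p)$ and $G(p)$ be the first and the last copy of $p$, which may coincide.

*(a) In a selection, the leftmost embedding of the word spelled by a left route $p_1,\dots,p_t$ is $F(p_1),\dots,F(p_t)$.*

By (1), $F(p_{i+1})$ follows $F(p_i)$. Also by (1), a copy strictly between them belongs to a position of $[p_i-1,p_{i+1}+1]$, and this position is not $p_{i+1}$. By the definition of a route, and because consecutive symbols differ, that copy does not carry $z_{p_{i+1}}$. In the same way no copy before $F(p_1)$ carries $z_{p_1}$. This proves (a). The symmetric statement holds for right routes and $G$.

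Call *window of $p$* the factor of the selection between the leftmost embedding of $\alpha_p$ and the rightmost embedding of $\beta_p$. By (a), the first $z_p$ in the window is $F(p)$ and the last is $G(p)$. Only copies of $p-1$ and $p+1$ can lie between these. Hence:

*(b) The occurrences of $z_p$ in the window of $p$ are exactly the copies of $p$ in the selection.*

*(c) Inserting a symbol anywhere in a selection $w$ creates a new subword of length at most $2h+1$.*

Let $a$ be the inserted symbol. Let $F(p)$ be the nearest first copy to the left of the insertion point, and $G(q)$ the nearest last copy to its right. If $w$ has no $a$ strictly between them, then by (a) the word $\alpha_pz_p\,a\,z_q\beta_q$ is new. If $F(p)$ or $G(q)$ does not exist, we use the corresponding end of $w$ and omit that route.

Otherwise we may assume by symmetry that an $a$ lies strictly between $F(p)$ and the insertion point. It is a copy of some position $s$ with $z_s=a$, and no first copy lies between it and the insertion point. The window of $s$ contains this copy. It extends either to the end of $w$, or up to $G(s')$ for some $s'\ge s+2$. In the latter case $F(s')$ follows the copy of $s$ by (1), so it follows the insertion point, and so does $G(s')$. In both cases the insertion adds an $a$ to the window of $s$. Let $\nu\le2$ be the number of copies of $s$ in $w$. By (b), the word $\alpha_sa^{\nu+1}\beta_s$ is new, and its length is at most $2h+1$. This proves (c).

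We now show that $L$ is $(2h+1)$-PWT. The second set in its definition clearly is. So let $w\mid y$ contain all the words $\alpha_pz_p\beta_p$, and let $w'\equiv_{2h+1}w$. By (b), applied to the selection $y$, every embedding of $\alpha_pz_p\beta_p$ in $y$ uses a copy of $p$. Therefore any embedding of $w$ in $y$ is a selection.

Simon's lemma gives $v\equiv_{2h+1}w$ with $w\mid v$ and $w'\mid v$. By (c), $v=w$. Thus $w'\mid y$ and $w'\in L$. ∎

**Lemma 5.** *For $B\ge2$ and $h\ge1$ there is an $h$-addressable word of length $B^h-1$ over $h(B-1)+4$ symbols.*

*Proof:* For $1\le p<B^h$ define
$$z_p=\begin{cases}(0,\ p\bmod (B+3)) & \text{if $p$ is not a multiple of $B$},\\ (i,\ d) & \text{if } p\equiv dB^i \pmod{B^{i+1}},\ 1\le i<h,\ 1\le d<B.\end{cases}$$
This uses at most $(B+3)+(h-1)(B-1)=h(B-1)+4$ symbols.

Let $p$ be a multiple of $B$. Take the partial sums of the nonzero terms of its expansion in base $B$, most significant first. There are at most $h-1$ of them. Each is obtained by adding some $dB^i$, with $i\ge1$, to a multiple $q$ of $B^{i+1}$, where $q=0$ at the start. The step is at least $2$. Earlier occurrences of $(i,d)$ are at positions at most $q+dB^i-B^{i+1}\le q-2$. So the partial sums form a left route.

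Now suppose that $p$ is not a multiple of $B$. If $p\le B+1$, it is the first occurrence of its symbol. Otherwise let $q$ be the largest multiple of $B$ with $q\le p-2$. Then $q\ge B$ and $p-q\le B+1$. Earlier occurrences of $z_p$ are at positions at most $p-B-3\le q-2$. So $p$ can be appended to the route to $q$.

The map $p\mapsto B^h-p$ shows that the reverse of $z$ equals $z$ up to a renaming of the symbols. This gives the right routes. ∎

*Proof of Theorem 2:* A word of $\sigma$ different symbols is $1$-addressable, so Lemma 4 gives the first bound. For the second, apply Lemmas 4 and 5 with $B=1+\lfloor(\sigma-4)/h\rfloor$, and use that $\mu$ is nondecreasing. Theorem 1 gives the matching upper bound and the cases $k\le2$. ∎

### 5.3 A lower bound for a fixed alphabet

**Theorem 3.** *For all $k,\sigma\ge1$,*
$$\mu(k,\sigma)\ge\left(1+\left\lfloor\frac h\sigma\right\rfloor\right)^{\sigma}.$$
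*Consequently, for every fixed $\sigma$, $\mu(k,\sigma)=\Theta(k^\sigma)$.*

The nested words below, and the tests $c^t u\,c^{r-t}$ that inspect one of their factors, come from [5, Section 3.1]. We use two such words with different repetition numbers, and construct a closed language that separates them.

*Proof:* Let $m=1+\lfloor h/\sigma\rfloor$. We may assume $m\ge2$. Put $\Sigma_i=\{a_1,\dots,a_i\}$ and $k_i=1+2i(m-1)$. We construct words $x_i,y_i$ and a closed $k_i$-PWT language $D_i$ over $\Sigma_i$ such that
$$y_i\in D_i,\qquad x_i\notin D_i,\qquad x_i\mid y_iy_i,\qquad x_i\le_{m^i-1}y_i.\tag{2}$$
Since $k_\sigma\le k$, this proves the lower bound. The upper bound follows from Theorem 1, or from Property 5 of Section 3.

Start with $x_1=a_1^m$, $y_1=a_1^{m-1}$ and $D_1=\{a_1^t:t<m\}$. For $i>1$ write $c=a_i$ and put
$$x_i=(x_{i-1}c)^{m-1}x_{i-1},\qquad y_i=(y_{i-1}c)^{2m-2}y_{i-1}.$$
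Call a word over $\Sigma_i$ *heavy* if erasing its $c$'s leaves a word outside $D_{i-1}$. Let $D_i$ consist of the words with at most $2m-2$ occurrences of $c$ that cannot be written as $v_1cv_2\cdots cv_m$ with all $v_j$ heavy.

A word with a heavy subword is heavy. So such a factorization survives insertions, and $D_i$ is closed.

Let $w=w_0cw_1\cdots cw_r\in D_i$, with $w_t\in\Sigma_{i-1}^*$, and let $w'\equiv_{k_i}w$. Since $r<k_i$, the word $w'$ also has $r$ occurrences of $c$, say $w'=w'_0cw'_1\cdots cw'_r$. For $u\in\Sigma_{i-1}^*$ we have $u\mid w_t$ if and only if $c^tuc^{r-t}\mid w$, and likewise for $w'$. As $k_i-r\ge k_{i-1}$, it follows that $w_t\equiv_{k_{i-1}}w'_t$ for all $t$. A factorization of $w'$ into $m$ heavy words would therefore give one of $w$, at the corresponding occurrences of $c$. Hence $w'\in D_i$, and $D_i$ is $k_i$-PWT.

It remains to check (2). Since $x_{i-1}$ is heavy, $x_i\notin D_i$. In a factorization of $y_i$, each heavy $v_j$ would contain at least two of the $2m-1$ copies of $y_{i-1}$. Thus $y_i\in D_i$.

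From $x_{i-1}\mid y_{i-1}y_{i-1}$ we get $(x_{i-1}c)^{m-1}\mid(y_{i-1}c)^{2m-2}$. The rest of $y_iy_i$ begins with $y_{i-1}y_{i-1}$, so $x_i\mid y_iy_i$.

Finally, let $u\mid x_i$ with $|u|<m^i$. Some copy of $x_{i-1}$ supplies fewer than $m^{i-1}$ symbols of $u$, and these form a subword of $y_{i-1}$. Each of the other $m-1$ copies is a subword of $y_{i-1}cy_{i-1}$. This takes $2m-1$ copies of $y_{i-1}$ in all, so $u\mid y_i$. ∎

### 5.4 Time complexity

By Theorems 2 and 3, $M_k(S)$ is not a safe generalization in general. One could try to use the largest safe one, $C_k(S)$, instead. Membership in both $L_k(S)$ and $M_k(S)$ is decidable in polynomial time when $k$ is part of the input. For the language between them we have the following result.

**Theorem 4.** *Given $x,y\in\{a,b\}^*$ and $k$ in unary, it is NP-hard to decide whether $x\in C_k(\{y\})$.*

In a word $a^{\ell_0}ba^{\ell_1}\cdots ba^{\ell_r}$, call the factors $a^{\ell_i}$ its *blocks*. They may be empty. The second part of the next lemma is a case of [5, Lemma 3.5].

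**Lemma 6.** *Let $w=a^{\ell_0}ba^{\ell_1}\cdots ba^{\ell_r}$ with $r<k$.*

1. *Every $w'\equiv_kw$ has $r+1$ blocks, and its block $i$ has length $\ell_i$ whenever $\ell_i<k-r$.*
2. *If no block of $w$ is empty and $\ell_i\ge k-r$, then lengthening block $i$ does not change the class of $w$.*

*Proof:* The tests $b^r$ and $b^{r+1}$ fix the number of blocks. Also $b^ia^tb^{r-i}\mid w$ if and only if $t\le\ell_i$. This gives the first part.

For the second, write $w=Pa^{\ell_i}Q$. Every word of length at most $i$ is a subword of $P$, and every word of length at most $r-i$ is a subword of $Q$. Let $u\mid Pa^NQ$ with $|u|\le k$. Remove the longest prefix of $u$ that is a subword of $P$, and then the longest suffix of the rest that is a subword of $Q$. What remains is a power of $a$ of length at most $k-r$. So $u\mid w$. ∎

Deleting a $b$ merges two blocks, but it also raises the threshold $k-r$. A merged block can be lengthened only if it is formed early enough. We use these deadlines to encode satisfiability.

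*Proof of Theorem 4:* Take a formula in conjunctive normal form with $n\ge1$ variables and $m\ge1$ clauses. Put
$$R=n(2m+6)-2,\quad D=(m+1)n,\quad E=(2m+4)D,\quad H=3E+R,\quad k=2H+R .$$

*The words.* The word $y$ has one *group* of $2m+5$ blocks for each variable. Between consecutive groups there is a *separator* block of length $k$. Thus $y$ has $R$ occurrences of $b$.

Number the blocks of a group $0,\dots,2m+4$. For $0\le j\le m+1$, blocks $2j,2j+1$ form the *true $j$-pair*, blocks $2j+1,2j+2$ form the *false $j$-pair*, and the three together form the *$j$-triple*. Each pair receives a *deadline*:

- The *end pairs*, those with $j=0$ or $j=m+1$, have deadline $n$.
- For $1\le j\le m$, a $j$-pair has deadline $(j+1)n$ if giving its truth value to the variable of its group satisfies clause $j$. Otherwise it has deadline $(j+1)n-1$.

Block $0$ of each group has length $H$. The other lengths are determined by requiring that a pair with deadline $d$ have total length $2H+d$. All deadlines lie in $[1,D]$, so the length of block $i$ differs from $H$ by at most $iD\le E$. Since $D<R$, we obtain:

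- every block of a group is nonempty and shorter than $2H$;
- every pair has total length less than $k$;
- every triple has total length at least $3H-3E=k$.

The word $x$ has $n(m+2)+n-1$ blocks, each of length $k$. The construction takes polynomial time. After $t$ deletions of $b$ from $y$, the threshold of Lemma 6 is $2H+t$.

*If the formula is satisfiable, then $x\in C_k(\{y\})$.* Fix a satisfying assignment. Divide the group of a true variable into its true $j$-pairs for $0\le j\le m$ and its last triple. Divide the group of a false variable into its first triple and its false $j$-pairs for $1\le j\le m+1$.

First merge the $n$ chosen end pairs. Then, for $j=1,\dots,m$, merge the $n$ chosen $j$-pairs, leaving for last one that satisfies clause $j$. The $t$-th pair merged has deadline at least $t$, and hence length at least $2H+t$. By Lemma 6 we can lengthen it to $k$ before the next merge. Finally, merge the triples and shorten them to length $k$. The result is $x$.

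*If $x\in C_k(\{y\})$, then the formula is satisfiable.* Take a sequence of deletions and replacements leading from $y$ to $x$. By Lemma 6, replacements preserve the number of blocks, so we can follow the blocks by their order. The blocks of $x$ then correspond to a partition of the blocks of $y$ into intervals.

A block of a group is shorter than $2H$, so it cannot grow before it is merged. In particular, it cannot form an interval by itself.

Suppose that an interval is a pair with deadline $d$, merged by the $t$-th deletion of a $b$. Call $t$ its *time*. Just after the merge its length is at most $2H+d<k$, so it must later grow through a replacement. Just before this first happens, its length is at most $2H+d$ and, by Lemma 6, at least $2H+t$. Therefore
$$t\le d.\tag{3}$$
Different pairs have different times.

At most $n-1$ intervals contain a separator. Every other interval lies inside a group, and a group has room for at most $m+2$ of them. By the number of blocks of $x$, each group contains exactly $m+2$ intervals $I_0,\dots,I_{m+1}$. Each has at least two blocks, so $I_j$ lies within blocks $2j,2j+1,2j+2$. It is thus a $j$-pair or the $j$-triple, and at most one interval of the group is a triple.

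Every group therefore uses an end pair. By (3), at most $n$ end pairs are used in all. So each group uses exactly one, and has a triple at its other end. If the triple is last, all the pairs used in the group are true. If it is first, they are all false. Give the variable that value.

Fix a clause $j$. The end pairs used, together with the pairs used of indices $1,\dots,j$, are $(j+1)n$ pairs with different positive times. One of them has time at least $(j+1)n$, and by (3) its deadline is at least $(j+1)n$. It must be a $j$-pair whose truth value satisfies clause $j$. So the assignment satisfies the formula. ∎

**Corollary.** *Let the alphabet be binary and let $k$ be part of the input, in unary. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm constructs from $k$ and $S$ a representation of $C_k(S)$ whose membership problem is solvable in polynomial time. Moreover, it is coNP-hard to decide whether some closed $k$-PWT language is consistent with one positive and one negative example.*

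*Proof:* The first statement follows by taking $S=\{y\}$. For the second, a closed $k$-PWT language containing $y$ and excluding $x$ exists if and only if $x\notin C_k(\{y\})$. ∎

The reduction needs $k$ to grow. We leave open the complexity of membership in $C_k(S)$ when $k\ge3$ is fixed and the alphabet is part of the input.
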